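# THE MINKOWSKI–FARKAS LEMMA FOR PROGRAMS OVER TIME AND LOCATION

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** Hurwicz [12] carried the Kuhn–Tucker theory into spaces with infinitely many commodities, having in mind goods distinguished by date or place. His multiplier theorems for linear and for differentiable programs require that the image of the positive cone under an adjoint operator $T^*$ be weak\* closed. He proved that this requirement is equivalent to the Minkowski–Farkas Lemma for $T$. He had no test for it in infinite dimensions, and his appendix comparing it with Hausdorff's closed range theorem was withdrawn as incorrect.

We ask when the Lemma holds for *homogeneous* programs. These consist of finitely many linear inequalities, repeated at every point of the lattice $\mathbb Z^k$, with no boundary. There are three main results.

1. In $\ell_p$, $1\le p\le\infty$, with prices in the conjugate space $\ell_q$, the answer is complete. The Lemma holds if and only if a certain submatrix of the symbol of $T$ has constant rank on the torus. The submatrix is found by solving a finite linear program (Theorem III.1).

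2. In the space of all arrays, with no restriction on growth, we attach to $T$ a family of finite games. If the quasi-concave envelope of their value stays away from zero, the Lemma holds. If the envelope changes sign, the Lemma fails (Theorem IV.2). This decides almost every technology, when all coefficients allowed by a *frame* (IV.1) vary independently. Almost every such technology also obeys an exact theorem of the alternative for constant demands, whether or not the Lemma holds (Theorems IV.3 and IV.4).

3. For $k\ge3$, no algorithm decides the Lemma in the space of all arrays for every technology. This remains so on a family whose answers are insensitive to sizable changes in the non-zero coefficients (Theorem IV.5).

Section II collects the tools. Section III proves the first result, and its appendix gives the correct relation to closed range for homogeneous operators. Section IV proves the other two. Section V treats prices and efficiency.

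**I.2.** A point of the lattice may be read as a date together with a place. The same activities are available at every point, and each uses and delivers goods at finitely many nearby points. Plans and prices need not share this symmetry.

Two consequences may interest the economist. First, when time is the only coordinate and runs in both directions, the Lemma holds for every homogeneous technology at all but finitely many rates of discount (Corollary III.1). Second, under the rank condition, a stationary plan is efficient among bounded plans exactly when it is supported by summable prices that are strictly positive on every desirable good (Theorem V.1). Hurwicz stressed that prices which are merely non-negative do not establish efficiency.

**I.3.** Later work on the infinite Lemma has largely kept a closedness hypothesis [6] or replaced it by approximation and dual estimates [18]. Exact tests for closedness exist in finite dimensions [15]. We know of no earlier test for homogeneous programs.

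For $k=1$, solvability on a half-line with constant right-hand side is the non-termination problem for linear constraint loops [3]. It was recently shown to be NP-complete; see [20], which also describes the work of Karimov, Ouaknine and Worrell and of Wang and Tan. Programs invariant under an infinite symmetric group are treated in [9], and the relation between conic programs and games in [5].

Several ideas below are borrowed.

1. Condition (d) of Theorem III.1 is a bound of Hoffman's type [11]. For equations, the link between constant rank and closed range is classical.
2. The use of games to study balanced growth goes back to von Neumann's model and to [13].
3. Theorem IV.1 is a matrix form of the theorems of Pólya [17] and Handelman [10]. It is closely related to the local-global principle of Einsiedler, Mouat and Tuncel [7].
4. The half-spaces of IV.3 play the part of unstable directions in bootstrap percolation [4]. The certificate in Theorem IV.3 is a linear ranking function in the sense of [3].
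5. Theorem IV.5 combines Minsky's coding [16], computation by straight-line motion [2], the effect of finite precision [1], and the two-neighbor rule of bootstrap percolation.

We do not treat programs with initial conditions. For $k\le2$ we do not settle the borderline cases left by Theorem IV.2.

## II. Notation, Terminology, and Preliminary Lemmas

**II.1. Arrays and kernels.** An *array* is a function from $\mathbb Z^k$, $k\ge1$, to some $\mathbb R^d$. Inequalities between arrays hold in every coordinate at every site. We write $|z|$ for the maximum norm of a site $z$.

A *kernel* is a series $f=\sum_{n\in\mathbb Z^k}f_nX^n$ with real coefficients. It acts by
$$(fx)(z)=\sum_n f_n\,x(z+n).$$
It is *finite* if only finitely many coefficients are non-zero, and *rapid* if $\sum|f_n|\exp(\epsilon|n|)<\infty$ for some $\epsilon>0$. Rapid kernels form an algebra that acts boundedly on each $\ell_p$.

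We write $f\succeq g$ if $f_n\ge g_n$ for all $n$. The *symbol* of $f$ is $f(\zeta)=\sum f_n\zeta^n$, for $\zeta$ in the torus $\mathbb T^k$. We put $\bar f=\sum f_n$. These conventions apply to matrices entry by entry.

Throughout, $T$ is an $m\times d$ matrix of finite kernels. Its adjoint $T^*$ is the transpose with $X^n$ replaced by $X^{-n}$.

**II.2. Tight rows.** Call row $i$ *tight* if $(\bar Tv)_i=0$ for every $v\in\mathbb R^d$ with $\bar Tv\ge0$. Let $J$ be the set of tight rows and $T_J$ the corresponding submatrix.

By Tucker's theorem [19] there are vectors $x^\circ$ and $\pi$ such that

- $\bar Tx^\circ\ge0$, with strict inequality exactly off $J$;
- $\pi\ge0$ and $\bar T^{\mathsf T}\pi=0$, with $\pi_i>0$ exactly on $J$.

Pairing with $x^\circ$ shows that every $\mu\ge0$ with $\bar T^{\mathsf T}\mu=0$ vanishes off $J$.

**II.3.** Put $\kappa_\delta=\sum_n\exp(-\delta|n|)X^n$.

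**LEMMA II.1.** *If $f$ is rapid and $\bar f>0$, then $\kappa_\delta f\succeq\frac12\bar f\kappa_\delta$ for all small $\delta>0$.*

PROOF. The coefficient of $X^z$ in $\kappa_\delta f$ differs from $\bar f\exp(-\delta|z|)$ by at most
$$\exp(-\delta|z|)\sum_n|f_n|\,(\exp(\delta|n|)-1).$$
The sum tends to zero with $\delta$. ∎

**II.4.** Let $K\subset\mathbb Z^k$ be finite and non-empty, and put $s_K=\sum_{n\in K}X^n$. For $\theta\in\mathbb R^k$ define a point of the unit simplex of $\mathbb R^K$ by
$$t_n(\theta)=\Big(\sum_{n'\in K}\exp(\theta\cdot(n'-n))\Big)^{-1}.\tag{1}$$
Let $V_K$ be the closure of the set of these points.

We use the following description [8, Theorem 3.2]. The set $V_K$ is the common zero set, in the simplex, of the binomials $t^a-t^{a'}$ with $a,a'\in\mathbb N^K$, $\sum a_n=\sum a'_n$ and $\sum a_nn=\sum a'_nn$.

For a homogeneous polynomial $\varphi(t)$, let $\varphi^\flat$ be the kernel obtained by substituting $X^n$ for $t_n$.

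**LEMMA II.2** (Pólya, Handelman). *If $\varphi>0$ on $V_K$, then $s_K^N\varphi^\flat$ is non-zero and $\succeq0$ for all large $N$.*

PROOF. The part of the simplex where $\varphi\le0$ is compact and misses $V_K$. So finitely many of the binomials, say $\beta_l$, have no common zero there. For large $M$, the polynomial $\varphi+M\sum\beta_l^2$ is then positive on the simplex. Make it homogeneous with powers of $\sum t_n$.

Pólya's theorem [17] states that a form positive on the simplex has all its coefficients positive after multiplication by a sufficiently high power of $\sum t_n$. Apply it and substitute $X^n$ for $t_n$. The binomials become zero, and the assertion follows. ∎

## III. The Minkowski–Farkas Lemma in the Spaces $\ell_p$

**III.1.** Let $1\le p\le\infty$ and $1/p+1/q=1$. Following Hurwicz, put
$$Z_T=\{T^*y:\ y\in\ell_q,\ y\ge0\}.$$
We say that *the Lemma holds in $\ell_p$* if $Z_T$ contains every $c\in\ell_q$ such that
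$$x\in\ell_p,\ Tx\ge0\quad\text{imply}\quad\langle c,x\rangle\ge0.$$
By separation, this is equivalent to $Z_T$ being closed in the topology $\sigma(\ell_q,\ell_p)$.

**THEOREM III.1.** *For every matrix $T$ of finite kernels and every $p$, the following are equivalent.*

(a) *The Lemma holds in $\ell_p$.*

(b) *$Z_T$ is norm closed.*

(c) *The rank of $T_J(\zeta)$ is the same for all $\zeta\in\mathbb T^k$.*

(d) *There is $C$ such that every $c\in Z_T$ equals $T^*y$ for some $y\ge0$ with $\|y\|_q\le C\|c\|_q$.*

Condition (c) is understood to hold when $J$ is empty. It does not involve $p$. For rational $T$ it is decidable, by linear programming and Tarski's procedure.

Clearly (a) implies (b). We prove (c)⇒(d)⇒(a) and then (b)⇒(c).

Write $R=T^*$, with columns $R_i$, and let $S$ consist of the columns with $i\in J$. On the torus, $S(\zeta)$ is the conjugate transpose of $T_J(\zeta)$, so the two have the same rank.

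**III.2.** Under (c), both of Tucker's vectors can be localized.

**LEMMA III.1.** *Assume* (c). *There are a matrix $S^+$, a column $h=(h_i)_{i\in J}$ and a row $\eta$, all of rapid kernels, and a number $\delta>0$, such that*
$$SS^+S=S,\qquad Sh=0,\qquad \eta S=0,$$
$$h_i\succeq\kappa_\delta\quad(i\in J),\qquad \eta R_i\succeq\kappa_\delta\quad(i\notin J).$$

PROOF. Since the rank is constant, the Moore–Penrose inverse of $S(\zeta)$ is real-analytic on the torus. It takes conjugate values at conjugate points. It is therefore the symbol of a matrix $S^+$ of real rapid kernels. Put
$$h^0=(I-S^+S)\pi_J,\qquad \eta^0=(x^\circ)^{\mathsf T}(I-SS^+).$$
Then $Sh^0=0$ and $\eta^0S=0$.

We have $\bar S\pi_J=0$ and $(x^\circ)^{\mathsf T}\bar S=0$. Hence the coefficients of $h^0_i$ sum to $\pi_i>0$, and for $i\notin J$ those of $\eta^0R_i$ sum to $(\bar Tx^\circ)_i>0$. By Lemma II.1 we may take $h=M\kappa_\delta h^0$ and $\eta=M\kappa_\delta\eta^0$, with $\delta$ small and $M$ large. ∎

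**III.3. Proof that (c) implies (d), and that (d) implies (a).** Let $c=Ry$ with $0\le y\in\ell_q$. Since $\kappa_\delta\succeq1$,
$$\sum_{i\notin J}y_i\le\sum_{i\notin J}(\eta R_i)y_i=\eta c.$$
So the components of $y$ off $J$ have norm $O(\|c\|_q)$. The array
$$a=S^+\Big(c-\sum_{i\notin J}R_iy_i\Big)=S^+Sy_J$$
then has norm $O(\|c\|_q)$ as well, and $Sa=Sy_J$.

Let $|a|$ be the scalar array $\sum_i|a_i(z)|$. Replace $y_J$ by $a+h|a|$. This is non-negative because $h_i\succeq1$. It has the same image under $S$, and its norm is $O(\|c\|_q)$. This proves (d).

Assume (d). The intersection of $Z_T$ with a closed ball equals the intersection of that ball with the image under $R$ of a weak\* compact set. The Krein–Šmulian theorem shows that $Z_T$ is weak\* closed. For $q=1$ we use the predual $c_0$, and closedness in $\sigma(\ell_1,\ell_\infty)$ follows. This proves (a).

**III.4. Proof that (b) implies (c).**

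*Step 1. There is $C$ with the following property. For every finitely supported $y\ge0$ and every finite set $W$ of sites, some $y'\ge0$ satisfies*
$$Ry'=Ry\ \text{ on }W,\qquad\|y'\|_q\le C\|Ry\|_q.\tag{2}$$

Otherwise choose a counterexample $(y^N,W_N)$ for each $C=4^N$, scaled so that $\|Ry^N\|_q=2^{-N}$. Enlarge $W_N$ to contain the support of $Ry^N$, and translate the counterexamples so that the sets $W_N$ are disjoint. By (b), $\sum_NRy^N=Ry$ for some $0\le y\in\ell_q$. Then $Ry=Ry^N$ on $W_N$, so $\|y\|_q>2^N$ for every $N$. This is impossible.

*Step 2. Testing with a wave.* Fix $\zeta\in\mathbb T^k$ with $\zeta^2\ne(1,\dots,1)$, and a unit vector $\beta=S(\zeta)a$. Extend $a$ by zero off $J$. For large $M$, the bounded array
$$y(z)=\operatorname{Re}(a\zeta^z)+M\pi$$
is non-negative, and $(Ry)(z)=\operatorname{Re}(\beta\zeta^z)$. The constants $C_1,C_2,C_3$ below do not depend on $\zeta$ or $\beta$.

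Fix a Lipschitz function $\chi:\mathbb R^k\to[0,1]$ that equals $1$ on $[-2,2]^k$ and vanishes off $[-3,3]^k$. Put $y^L(z)=\chi(z/L)y(z)$. Uniformly in $z$,
$$(Ry^L)(z)=\chi(z/L)(Ry)(z)+O(1/L).$$
Hence $\|Ry^L\|_q\le C_1L^{k/q}$ for all sufficiently large $L$. Apply (2) with $W=\{|z|\le L\}$, and then Hölder's inequality. We obtain $y'\ge0$ with
$$(Ry')(z)=\operatorname{Re}(\beta\zeta^z)\quad(|z|\le L),\qquad\sum_{|z|\le2L}|y'(z)|\le C_2L^k.\tag{3}$$

Fix a Lipschitz function $\psi\ge0$ of integral $1$, supported in $[-1,1]^k$. For $\omega\in\mathbb T^k$ put
$$[f]_\omega=L^{-k}\sum_z\psi(z/L)\,\omega^{-z}f(z).$$
The bound in (3) gives $[Ry']_\omega=R(\omega)[y']_\omega+O(1/L)$. The equation in (3) gives $[Ry']_1\to0$ and $[Ry']_\zeta\to\beta/2$.

Along a subsequence, $[y']_1$ and $[y']_\zeta$ converge to vectors $\mu$ and $\nu$ with
$$\bar R\mu=0,\qquad R(\zeta)\nu=\beta/2,\qquad|\nu_i|\le\mu_i\le C_3.$$
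By II.2, $\mu$ vanishes off $J$. Hence so does $\nu$, and $2\nu_J$ is a preimage of $\beta$ under $S(\zeta)$ of uniformly bounded norm.

*Step 3.* Thus, for some $\epsilon>0$, all singular values of $S(\zeta)$ lie in $\{0\}\cup[\epsilon,\infty)$ for a dense set of $\zeta$. By continuity this holds everywhere. The torus is connected, so the rank is constant. Theorem III.1 is proved. ∎

**III.5.** For $\lambda\in(0,\infty)^k$, the *discounted* space $\ell_p(\lambda)$ consists of the arrays $x$ with $\lambda^{-z}x(z)\in\ell_p$. Prices carry the reciprocal weight.

**COROLLARY III.1.** *If $k=1$, the Lemma holds for $T$ in every $\ell_p(\lambda)$, except for finitely many $\lambda$.*

PROOF. Discounting replaces $T(X)$ by $T(\lambda X)$. Each of the finitely many submatrices formed from rows of $T$ has constant rank on $\mathbb C\setminus\{0\}$, apart from finitely many points. If $\lambda$ is not the modulus of such a point, (c) holds whichever rows are tight. ∎

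The corollary fails for $k=2$. If the rows are $\pm(1+X_1+X_2)$, both are tight, and the rank drops somewhere on the torus for every $\lambda$ near $(1,1)$.

**COROLLARY III.2.** *The set of $b\in\ell_p$ for which $Tx\ge b$ has a solution in $\ell_p$ is norm closed if and only if* (c) *holds.*

PROOF. This set is the image of the positive cone under $(T,-T,-I)$. Apply the theorem with that matrix in the role of $R$. The columns that occur in a non-negative relation at $\zeta=1$ are those of $\pm T$ and the columns of $-I$ with $i\notin J$. Their rank at $\zeta$ is $m-|J|+\operatorname{rank}T_J(\zeta)$. ∎

### III. Appendix: Relation to closed range

Apply Corollary III.2 to the pair of systems $T_Jx\ge b$ and $-T_Jx\ge b'$, or Theorem III.1 to the operator with rows $T_J$ and $-T_J$. In the latter case all rows are tight and the cone $Z$ is the range of $T_J^*$. Thus (c) says that $T_J^*$, or equivalently $T_J$, has closed range. We conclude:

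*The Minkowski–Farkas Lemma holds for a homogeneous operator in $\ell_p$ if and only if its tight rows form an operator with closed range.*

The withdrawn appendix of [12] asserted closed range for all of $T$. The operator $T=1+X$ shows the difference. It has no tight row, so the Lemma holds, but its symbol vanishes at $-1$ and its range is not closed.

## IV. Linear Inequalities in the Space of All Arrays

**IV.1. Plans and games.** The rows of $T$ now stand for goods and the columns for activities. A *plan* is any array $x\ge0$, and $Tx$ is its net output. An array $b$ is a *feasible demand* if $Tx\ge b$ for some plan. Let $\mathscr A$ be the cone of feasible demands.

In this space the Lemma reads:

> (F) A demand $b$ is feasible if and only if $\langle y,b\rangle\le0$ for every finitely supported $y\ge0$ with $T^*y\le0$.

By separation, (F) holds exactly when $\mathscr A$ is closed under pointwise convergence.

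A *frame* for $T$ consists of finite non-empty sets $E_i,F_j\subset\mathbb Z^k$ such that $T_{ij}$ is supported in $E_i+F_j$. Every $T$ has one. For example, take $E_i=\{0\}$ and let $F_j$ contain the supports of the entries in column $j$.

Fix a frame, and put $u_i=\sum_{n\in E_i}X^n$ and $w_j=\sum_{n\in F_j}X^n$. For $\theta\in\mathbb R^k$ write $f[\theta]=\sum f_n\exp(\theta\cdot n)$. A *balanced* plan has the form $v\exp(\theta\cdot z)$ with $v\ge0$. Its net output is $T[\theta]v\exp(\theta\cdot z)$. It is *stationary* if $\theta=0$.

Let $g(\theta)$ be the value of a matrix game:
$$g(\theta)=\max_\sigma\min_i\sum_j\frac{T_{ij}[\theta]}{u_i[\theta]\,w_j[\theta]}\,\sigma_j,$$
where $\sigma$ ranges over probability vectors. Thus $g(\theta)>0$ exactly when some balanced plan with exponent $\theta$ has strictly positive net output.

Define the quasi-concave envelope
$$\hat g(\theta)=\sup\big\{\min_lg(\theta_l):\ \theta\in\operatorname{conv}\{\theta_0,\dots,\theta_k\}\big\},$$
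and three numbers
$$\gamma^-=\inf\hat g,\qquad\gamma^0=\hat g(0),\qquad\gamma^+=\sup\hat g=\sup g.$$

To connect $g$ with II.4, let $s=\prod_iu_i\prod_jw_j$ and let $K$ be its support. The kernels $T_{ij}s/(u_iw_j)$ are supported in $K$. So there are linear forms $\varphi_{ij}$ and $\varphi_0$ with
$$\varphi_{ij}^\flat=T_{ij}\,s/(u_iw_j),\qquad\varphi_0^\flat=s.$$
We have $\varphi_0\ge1$ on the simplex, and the entries of the game are $\varphi_{ij}(t(\theta))/\varphi_0(t(\theta))$.

It follows that $g$ is a Lipschitz function of $t(\theta)$, and a bounded Lipschitz function of $\theta$. Translating all the points $\theta_l$ together shows that $\hat g$ is Lipschitz too.

**IV.2. Finitely supported prices.**

**THEOREM IV.1.** *If $\gamma^+<0$, there is a row $P\succeq0$ of finite kernels such that every entry of $r=-PT$ is non-zero and $\succeq0$. Moreover,* (F) *holds.*

PROOF. The game $(\varphi_{ij}(t))$ has value at most $\gamma^+$ at the points $t(\theta)$, hence on all of $V_K$. By the minimax theorem and a small perturbation, each $t\in V_K$ has a strictly positive vector $\tau$ with $\sum_i\tau_i\varphi_{ij}(t)<0$ for all $j$.

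These conditions are open, and convex in $\tau$. A partition of unity gives a continuous choice $\tau(t)$, and uniform approximation gives a polynomial one. Since $\sum t_n=1$ on $V_K$, we may take the $\tau_i$ homogeneous of a common degree.

Apply Lemma II.2 to the forms $\tau_i$ and $-\sum_i\tau_i\varphi_{ij}$, with a common exponent $N$. Put $P_i=s_K^N\tau_i^\flat\,s/u_i$. Then $P_i\succeq0$, and
$$-\sum_iP_iT_{ij}=w_j\,s_K^N\Big(-\sum_i\tau_i\varphi_{ij}\Big)^\flat$$
is non-zero and $\succeq0$.

Now let $b^N\to b$ pointwise, with $Tx^N\ge b^N$ and $x^N\ge0$. Then $rx^N\le-Pb^N$. Each $r_j$ has a positive coefficient, so each coordinate of $x^N$ is bounded in $N$. A pointwise convergent subsequence yields a plan for $b$. ∎

**IV.3. Rational half-spaces.**

**LEMMA IV.1.** *For every $\epsilon>0$ there are finitely many non-empty rational polyhedra, called cells, that cover $\mathbb R^k$, and rational numbers $a_l$ with $|g-a_l|\le\epsilon$ on the $l$-th cell. The closed convex hull $\Pi(a)$ of the cells with $a_l\ge a$ is a rational polyhedron, and*
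$$\{\hat g>a+\epsilon\}\subset\Pi(a)\subset\{\hat g\ge a-\epsilon\}.\tag{4}$$

PROOF. Formula (1) is a continuous function of the finitely many numbers $\theta\cdot(n'-n)$, $n'\ne n$, even when these range over $[-\infty,\infty]$. Divide that compact interval finely at rational points. The resulting cells in $\mathbb R^k$ are rational polyhedra on which $t(\theta)$, and hence $g$, varies little.

Each cell is the sum of a rational polytope and a rational polyhedral cone. So $\Pi(a)$ is the convex hull of the relevant polytopes plus the sum of their cones. The inclusions follow from Carathéodory's theorem and the continuity of $\hat g$. ∎

For $\xi\in\mathbb Z^k\setminus\{0\}$ and $c>0$, let $T^{\xi,c}$ be $T$ with one more row, whose entries are $(X^\xi-c)w_j$. Give that row the frame set $\{0,\xi\}$.

**LEMMA IV.2.** *If $\hat g(\theta^*)<0$, there are $\xi$ and $0<c_0<\exp(\theta^*\cdot\xi)$ such that $T^{\xi,c}$ satisfies the hypothesis of Theorem IV.1 for every $c>c_0$.*

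PROOF. Take $a=\hat g(\theta^*)/2$ and $\epsilon=|a|/2$. By (4), $\theta^*\notin\Pi(a)$, and $g\le a/2<0$ off $\Pi(a)$. Since $\Pi(a)$ is a rational polyhedron, there are an integer vector $\xi\neq0$ and a number $0<c_0<\exp(\theta^*\cdot\xi)$ with $\exp(\theta\cdot\xi)\le c_0$ on $\Pi(a)$.

All entries in the new row of the game are equal. The new value is therefore
$$\min\Big(g(\theta),\ \frac{\exp(\theta\cdot\xi)-c}{\exp(\theta\cdot\xi)+1}\Big)\le\max\Big(\frac a2,\ \frac{c_0-c}{c_0+1}\Big)<0.\qquad∎$$

For such $\xi$ and $c$, Theorem IV.1 gives rows $P,Q,r\succeq0$ of finite kernels, with every $r_j\ne0$, such that
$$-PT=r+(X^\xi-c)Q.$$
Every plan with $Tx\ge b$ consequently satisfies
$$(rx)(z)+(Qx)(z+\xi)\le c\,(Qx)(z)-(Pb)(z).\tag{5}$$
This estimate needs no assumption on the growth of $x$.

**IV.4. When the Lemma holds.**

**THEOREM IV.2.** *Statement* (F) *holds if $\gamma^+<0$. It holds if $\gamma^->0$, and then every demand is feasible. It fails if $\gamma^-<0<\gamma^+$.*

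PROOF. The first case is Theorem IV.1.

Let $\gamma^-<0<\gamma^+$. Some balanced plan has strictly positive net output. Its multiples meet any demand on any finite set, so $\mathscr A$ is dense.

On the other hand, Lemma IV.2 applies at some $\theta^*$. If $Tx\ge0$, then (5) gives $(Qx)(z+N\xi)\le c^N(Qx)(z)$. It then bounds $rx$ in the same way, so $x(z+N\xi)=O(c^N)$ for each $z$. The demand $\exp(|z|^2)$ for every good is therefore infeasible, and $\mathscr A$ is not closed.

Let $\gamma^->0$. Take $a=\gamma^-/2$ and $\epsilon=a/2$ in Lemma IV.1. Then $\Pi(a)=\mathbb R^k$, and $g\ge a/2$ on the cells that generate it. Let $\omega_l$ run over finitely many generators of their recession cones. These positively span $\mathbb R^k$, so
$$\max_l\omega_l\cdot z\ge\delta|z|$$
for some $\delta>0$. Choose $\theta_l$ in a cell that has $\omega_l$ as a recession direction.

For $\theta=\theta_l+N\omega_l$, $N\ge1$, take an optimal strategy $\sigma$ and put $v_j=\sigma_j/w_j[\theta]$. Then $(T[\theta]v)_i\ge\frac a2u_i[\theta]$. After rescaling we have $T[\theta]v\ge\mathbf 1$ and $|v|\le\exp(CN)$, with $C$ independent of $l$ and $N$.

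Given a site $n$, choose $l$ with $\omega_l\cdot n\ge\delta|n|$. The plan $v\exp(\theta\cdot(z-n))$ has positive net output everywhere, and net output at least $\mathbf 1$ at $n$. As $N\to\infty$ it tends to zero at every $z$ with $C+\omega_l\cdot z<\delta|n|$. For large $|n|$ these sites include a ball $B_n$ about the origin whose radius tends to infinity with $|n|$. For the finitely many other $n$, let $B_n$ be empty.

Given $b$, we can thus choose plans $x^n$ with
$$Tx^n\ge0,\qquad(Tx^n)(n)\ge b(n),\qquad x^n\le2^{-|n|}\ \text{ on }B_n.$$
The sum $\sum_nx^n$ converges at every site and meets $b$. ∎

**IV.5. Constant demands.**

**THEOREM IV.3.** *Let $\gamma^0\ne0$, and let $b$ be constant. Exactly one of the following holds.*

(α) *The demand $b$ is met by a sum of at most $k+1$ balanced plans.*

(β) *There are $\xi\in\mathbb Z^k$ and rows $P,Q\succeq0$ of finite kernels with*
$$PT+(X^\xi-1)Q\preceq0,\qquad\bar Pb>0.$$

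*In case* (β) *no plan whatever meets $b$. If $\gamma^0>0$, case* (α) *always occurs. If $\gamma^0<0$, the plan in* (α) *may be taken stationary.*

PROOF. If (β) holds and a plan $x$ meets $b$, then
$$(Qx)(z+\xi)\le(Qx)(z)-\bar Pb.$$
Iteration contradicts $Qx\ge0$.

Let $\gamma^0>0$. Then $0$ lies in the convex hull of points $\theta_0,\dots,\theta_k$ at which $g>0$. At every site, one of the numbers $\exp(\theta_l\cdot z)$ is at least $1$. A large multiple of the sum of the corresponding productive plans gives (α).

Let $\gamma^0<0$. Apply Lemma IV.2 at $\theta^*=0$, and take $c_0<c<1$. If a plan $x$ meets $b$, then (5) gives
$$\limsup_{N\to\infty}(Qx)(z+N\xi)\le|\bar Pb|/(1-c)$$
for every $z$. By (5) again, $\limsup_Nx_j(z+N\xi)$ is bounded uniformly in $j$ and $z$. A subsequence of the translates $x(\cdot+N\xi)$ therefore converges pointwise to a bounded plan that meets $b$. Averages of that plan over growing cubes have a limit point $v\ge0$ with $\bar Tv\ge b$. This is a stationary plan.

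If no plan meets $b$, then $(b,0)$ is infeasible for $T^{\xi,1}$. By Lemma IV.2 and Theorem IV.1, that technology satisfies (F). Write the resulting finitely supported prices as kernels $\sum_zy_i(z)X^z$. Those of the original goods form $P$, and that of the added good, multiplied by $(w_j)$, forms $Q$. This gives (β). ∎

**IV.6. Almost every technology.**

**THEOREM IV.4.** *Fix a frame. In the vector space of all technologies with that frame, those for which one of $\gamma^-,\gamma^0,\gamma^+$ vanishes form a closed set of measure zero. For rational technologies outside that set, there is an algorithm that decides* (F) *and the feasibility of any rational constant demand.*

PROOF. The three numbers are Lipschitz functions of the coefficients of $T$. Adding $t\,u_iw_j$ to every $T_{ij}$ adds $t$ to each of them. So the exceptional set is closed and meets each line in that direction at most three times.

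The cells and the numbers $a_l$ of Lemma IV.1 can be computed for any rational $\epsilon>0$. Consider the largest $a\in\{a_l\}$ for which $\Pi(a)$ is the whole space, contains $0$, or is non-empty. By (4), these three values approximate $\gamma^-$, $\gamma^0$ and $\gamma^+$ within $\epsilon$. The signs are thus found in finite time.

Theorem IV.2 now decides (F), and Theorem IV.3 reduces feasibility to a finite linear program. ∎

Each of the four possible orderings of the three numbers relative to zero occurs on an open set. For example, take $k=1$, $E_1=\{0\}$, $F_1=\{-1,0\}$ and $T=(1+t)X^{-1}-(1-t)$. For $|t|<1$ this describes storage. Here $g(\theta)=t-\tanh(\theta/2)$, and the three numbers are $t-1$, $t$ and $t+1$.

**IV.7. The exceptional set cannot be dispensed with.**

**THEOREM IV.5.** *Let $k\ge3$. From any two-counter machine one can compute a technology with integer coefficients for which* (F) *holds if and only if the machine halts when started with both counters zero. The equivalence persists if each non-zero coefficient is multiplied by its own factor in $(2/3,4/3)$.*

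This halting problem is undecidable [16]. The proof occupies IV.7.1 to IV.7.5.

**IV.7.1. Rules.** Take finitely many *types* and finitely many *rules*
$$\alpha(z)\Leftarrow\alpha_1(z+n_1),\dots,\alpha_l(z+n_l),\qquad l\ge1,$$
each valid for all $z$. The premises of a rule are to be distinct from one another and from its conclusion. The *closure* of a set of pairs (type, site) is the least superset closed under the rules.

Introduce one activity for each type. For each rule introduce a good with net output
$$2\sum_\nu x_{\alpha_\nu}(z+n_\nu)-x_\alpha(z).$$
For each type introduce a further good with net output $x_\alpha(z)$. We use only the signs of these coefficients, and the fact that every positive coefficient in the good of a rule exceeds the absolute value of the negative one. Both survive the stated perturbation.

**LEMMA IV.3.** *This technology satisfies* (F) *if and only if every finite set has finite closure.*

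PROOF. The plan $x^0\equiv1$ has all net outputs at least some $\epsilon>0$. Hence $\mathscr A$ is dense, and (F) means that every demand is feasible.

Suppose all closures of finite sets are finite. For $N\ge1$, let $x^N$ be the indicator of the complement of the closure of the set of pairs with $|z|\le N$. If the conclusion of a rule lies in that complement, so does one of its premises. Hence $Tx^N\ge0$. Also $Tx^N\ge\epsilon$ outside a finite set $B_N$.

We may take the $B_N$ increasing and exhausting the lattice, with $B_0$ empty. Choose $M_N\ge0$ so that $\epsilon M_N$ exceeds the demands on $B_{N+1}$. The sum $\sum M_Nx^N$ is finite at each site and meets the demand.

Suppose instead that a finite set $F$ has infinite closure, with distinct elements $(\alpha_N,z_N)$. Induction along derivations gives constants $C_N>0$ such that
$$x_{\alpha_N}(z_N)\le C_N\max_Fx$$
for every plan with $Tx\ge0$. A non-negative demand that forces $x_{\alpha_N}(z_N)\ge NC_N$ for all $N$ is infeasible. ∎

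It suffices to take $k=3$, since rules on $\mathbb Z^3$ act separately on its cosets in a larger lattice.

**IV.7.2. The machine.** Store counter values $(a,b)$ as $\rho=2^a3^b$. The *states* are the instructions of the machine and three test states $\tau_A$, one for each non-empty $A\subset\{2,3\}$.

A *clause* consists of a guard and a list of pairs (state, multiplier). The guard is $\rho\ge1$ unless stated otherwise. The clauses are as follows.

- The state $\tau_A$ has a clause with guard $\rho=1$ and empty list. For each $\ell\in A$ it has a clause with list $(\tau_A,1/\ell)$.
- The instruction "increase the counter of the prime $\ell$ and go to $\sigma'$" has one clause, with list $(\sigma',\ell)$.
- The instruction "if the counter of $\ell$ is zero go to $\sigma'$, otherwise decrease it and go to $\sigma''$" has two clauses. With $\ell'$ the other prime, their lists are
$$(\tau_{\{\ell'\}},1),\ (\sigma',1)\qquad\text{and}\qquad(\tau_{\{2,3\}},1/\ell),\ (\sigma'',1/\ell).$$
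- The halting instruction has no clause.

Call a set of pairs $(\sigma,\rho)$, $\rho>0$, *self-supporting* if each member has a clause whose guard holds and whose successors $(\sigma',\lambda\rho)$ all belong to the set. Call a pair *viable* if it lies in such a set. The viable pairs themselves form a self-supporting set.

Division cannot continue forever under the guard $\rho\ge1$. So $(\tau_A,\rho)$ is viable exactly when $\rho$ is a product of primes from $A$. Only the correct branch of an instruction can therefore be used. If $\sigma_0$ is the initial instruction, then $(\sigma_0,1)$ is viable exactly when the machine never halts.

**IV.7.3. The rules for the machine.** The number $\rho$ will be represented by the direction $(\rho,1,0)$. Let $e_1,e_2,e_3$ be the unit vectors.

*Guides.* A guide with a finite generating set $A$ is a type $H$ with the rules $H(z)\Leftarrow H(z-a)$, $a\in A$. We use six guides:

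- $W_i$, for $i=1,2,3$, generated by the $e_j$ with $j\ne i$;
- $H_{\ge}$, generated by $e_1$ and $e_1+e_2$;
- $H_=$, generated by $e_1+e_2$;
- $\Delta$, generated by $e_1+e_2+e_3$.

*Slides.* Let $a\in\mathbb Z^3$ have exactly one negative coordinate $a_i$, and let $\beta$ be a type. The new type $\alpha=[a]\beta$ has the rules
$$\alpha(z)\Leftarrow\alpha(z+a),\qquad\alpha(z)\Leftarrow W_i(z-je_i),\ \beta(z-je_i)\quad(0\le j<|a_i|).$$

For each pair $(\sigma',\lambda)$ in a list, choose $d_1,d_2\in\{2,4,6\}$ with $d_2/d_1=\lambda$, and put
$$\langle\sigma',\lambda\rangle=[e_3-d_1e_1]\,[e_1-e_3]\,[e_3-d_2e_2]\,[e_2-e_3]\,\sigma'.$$
Followed from conclusion to premise, these four slides carry a non-negative lattice point $(v_1,v_2,0)$ to $(\lfloor v_1/d_1\rfloor,\lfloor v_2/d_2\rfloor,0)$.

*States.* Each state $\sigma$ is a type. Each of its clauses gives a rule with conclusion $\sigma(z)$. The premises, all at $z$, are the guide $H_\ge$ or $H_=$ for the guard, and the types $\langle\sigma',\lambda\rangle$ for the list.

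*Start and license.* Two more types, $\Sigma$ and $\Lambda$, have the rules
$$\Sigma(z)\Leftarrow\Delta(z),\ ([-e_3]\sigma_0)(z),$$
$$\Lambda(z)\Leftarrow\Sigma(z-n)\quad(n\in\{0,1\}^3),$$
$$\Lambda(z)\Leftarrow\Lambda(z\pm e_i),\ \Lambda(z\pm e_j)\quad(i\ne j,\ \text{all choices of sign}).$$

Finally, add the premise $\Lambda(z)$ to every rule whose conclusion is not of type $\Lambda$.

For a given closure, $D_\alpha$ will denote the set of its sites of type $\alpha$.

**I​V.7.4. If the machine never halts, some finite set has infinite closure.** Start from the origin, in every type. We show by induction that $D_\Lambda$ contains the lattice cube $Q_N=\{0,\dots,N\}^3$ for all $N$. Assume this for $N$. Then each guide contains every point of $Q_N$ in the cone of its generators.

We claim that if $0<v_2\le v_1\le N$ are real and $(\sigma,v_1/v_2)$ is viable, then
$$(\lfloor v_1\rfloor,\lfloor v_2\rfloor,0)\in D_\sigma.$$
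Use induction on $\lfloor v_1\rfloor$. If it is zero, the point is the origin. Otherwise take a clause whose guard holds and whose successors are viable. Its guide contains the point. For each successor, the slides stay in $Q_N$ and end at $(\lfloor v_1/d_1\rfloor,\lfloor v_2/d_2\rfloor,0)$. The inductive hypothesis applies there, since $d_1\ge2$. This proves the claim.

Hence $(N,N,0)\in D_{\sigma_0}$ and $(N,N,N)\in D_\Sigma$. So $D_\Lambda$ contains $(N,N,N)+\{0,1\}^3$. The two-neighbor rules now fill the three new faces of $Q_{N+1}$, and then its three remaining edges.

**IV.7.5. If the machine halts, every finite set has finite closure.** Fix the closure of a finite set. Let $C_\alpha$ consist of $0$ and all limits of sequences $\epsilon_Nz_N$ with $z_N\in D_\alpha$ and $\epsilon_N\downarrow0$. This is a cone, and it is $\{0\}$ exactly when $D_\alpha$ is finite.

The sites of a guide lie within bounded distance of the cone of its generators. Consider a slide $\alpha=[a]\beta$. Each $z\in D_\alpha$ has the form $z'-Na+O(1)$, where $z'$ lies either in a fixed finite set or in $D_{W_i}\cap D_\beta$. In both cases $z'_i=O(1)$, so $N=z_i/|a_i|+O(1)$. Therefore
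$$\omega\in C_{[a]\beta}\quad\text{implies}\quad\omega+\frac{\omega_i}{|a_i|}\,a\in C_\beta.\tag{6}$$
Four applications of (6) show that $(\rho,1,0)\in C_{\langle\sigma',\lambda\rangle}$ implies $(\lambda\rho,1,0)\in C_{\sigma'}$.

If $(\rho,1,0)\in C_\sigma$, pass to a defining sequence whose points are all derived by one rule. The guard of the corresponding clause holds for $\rho$, and each successor satisfies $(\lambda\rho,1,0)\in C_{\sigma'}$. Thus
$$\{(\sigma,\rho):\ \rho>0,\ (\rho,1,0)\in C_\sigma\}$$
is self-supporting. Since the machine halts, $(1,1,0)\notin C_{\sigma_0}$.

The only possible direction in $C_\Sigma$ is $(1,1,1)$, and (6) now excludes it. So $D_\Sigma$ is finite.

Take a box containing the initial sites and $D_\Sigma+\{0,1\}^3$. A site outside a box has at most one neighbor inside, so $D_\Lambda$ stays in this box. Every other rule requires $\Lambda(z)$, so the whole closure stays there as well. With Lemma IV.3, this proves Theorem IV.5. ∎

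## V. Lagrangian Saddle-Points and Efficiency

**V.1.** Return to the setting of Section III. Let $x$ denote a deviation from a given stationary plan. Let a set $D$ of rows of $T$ record the changes in desirable goods, and let the other rows be the binding constraints. Constraints that are slack at the stationary plan may be omitted, since small bounded deviations respect them.

The plan is *efficient in $\ell_p$* if no $x\in\ell_p$ has $Tx\ge0$ and $T_Dx\ne0$. It is efficient among stationary plans exactly when $D\subset J$.

**THEOREM V.1.** *Assume condition* (c) *of Theorem III.1, and let $1\le p\le\infty$. The following are equivalent.*

(i) *The plan is efficient in $\ell_p$.*

(ii) *It is efficient among stationary plans.*

(iii) *There is an exponentially decaying $y\ge0$ with $T^*y=0$ and $y_i(z)>0$ for all $i\in D$ and all $z$.*

*In that case, over deviations $x\in\ell_p$ and multipliers $0\le y'\in\ell_q$, the Lagrangian*
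$$\Phi(x,y')=\sum_{i\in D}\langle y_i,T_ix\rangle+\sum_{i\notin D}\langle y'_i,T_ix\rangle$$
*has a saddle-point at $x=0$, $y'=(y_i)_{i\notin D}$.*

PROOF. Let $\mathbf e$ be the indicator of the origin, and take $h$ and $\eta$ from Lemma III.1. The deviation $x=\eta^*\mathbf e$ decays exponentially. Its image $Tx=(\eta R)^*\mathbf e$ vanishes in the rows of $J$ and is positive in the others. So (i) implies (ii).

If (ii) holds, then $y=h\mathbf e$, extended by zero off $J$, satisfies (iii).

If (iii) holds and $Tx\ge0$, then $\langle y,Tx\rangle=0$ forces $T_Dx=0$. This gives (i). Finally, $\Phi$ vanishes identically when either argument is fixed at the stated value. ∎

The rank condition cannot be omitted. Take $T=X-1$, with its single row desirable. Then (ii) holds. But any bounded increasing sequence is an improvement, and no non-zero summable $y$ satisfies $T^*y=0$.

**V.2.** In the setting of Section IV, fix constant resource supplies, and consider the constant flows of desirable goods that some plan can deliver.

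If $\gamma^0>0$, Theorem IV.3 shows that every flow is attainable, so none is efficient.

If $\gamma^0<0$, the attainable flows form the polyhedron given by stationary plans. By the finite theory [14], each efficient flow then maximizes a strictly positive linear valuation, and the finite Lagrangian has a saddle-point. That valuation is maximized over the constant flows deliverable by all plans, however fast they grow. This holds although the positive cone has no interior, and even when $\gamma^+>0$ and the Lemma itself fails.
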